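# When Maximizing $f$-Mutual Information Is Accurate with Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the classifier that maximizes $f$-mutual information with the label has an accuracy guarantee independent of the number of classes $K$. Let $a$ be the Bayes accuracy of a balanced problem. Total Variation, which is exactly robust to uniform off-diagonal label noise, has no such guarantee for any $a<1$: its worst-case accuracy is $1/(1+K(1-a))$, up to rounding. Shannon's mutual information has a phase transition at $a=1/2$. For $a\le 1/2$ its worst-case accuracy is of order $K^{-(1-a)}$, and for $a>1/2$ it is bounded below independently of $K$. Moreover, the error of its maximizer is at most $28$ times the Bayes error, for every $K$ and every level of symmetric label noise. This removes the logarithmic loss in the classical argument through Fano's inequality. For general $f$, the critical Bayes accuracy is either $0$ or at least $1/2$, and it is $0$ exactly when $f$ satisfies two Orlicz growth conditions.

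## 1 Introduction

Label noise has motivated training objectives that can be optimized without knowing the noise rates. Wei & Liu (2021) proposed a family of them, one for each $f$-divergence:
$$h_f^*\in\arg\max_h M_f(h;Y),\qquad M_f(h;Y):=D_f(P_{h\times Y}\,\|\,Q_{h\times Y}).\tag{1}$$
Here $P_{h\times Y}$ is the joint law of the prediction $h(X)$ and the label $Y$, and $Q_{h\times Y}$ is the product of its marginals. For Total Variation (TV), they proved that uniform off-diagonal noise does not change the maximizer. They also showed that this maximizer is Bayes optimal for two balanced classes. For more classes, their optimality statement is restricted to a family of "confident" classifiers.

Robustness is useful only if the classifier it preserves is accurate. We therefore ask:

> *If the Bayes classifier has accuracy $a$, what accuracy is guaranteed for $h_f^*$? For which $f$ and $a$ does the guarantee survive as the number of classes grows?*

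The difficulty is that a classifier can spend its $K$ outputs on describing which labels are plausible, and leave out which one is most likely. Whether this pays depends on the growth of $f$. Our results are the following.

- **TV can fail on nearly deterministic problems.** We find its worst-case accuracy (Theorem 1). With $1000$ balanced classes and Bayes accuracy $99\%$, it equals $1/11$.
- **KL has a threshold at Bayes accuracy $1/2$.** Above it there is a guarantee independent of $K$, for arbitrary class priors and under uniform off-diagonal noise (Theorem 2). At or below it there is none (Theorem 4). For balanced classes, the error is within a universal factor of the Bayes error (Theorem 3).
- **No divergence has a threshold strictly between $0$ and $1/2$.** We characterize those with threshold $0$, and show that every $f$ growing more slowly than $v\log v$ has threshold $1$ (Theorem 5). Under symmetric noise, this settles all eight divergences considered by Wei & Liu.

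All proofs are in the Appendix.

### 1.1 Related works

Other objectives that avoid estimating noise rates include determinant-based mutual information (Xu et al., 2019) and peer loss (Liu & Guo, 2020). Novello & Tonello (2025) point out that Bayes optimality of (1) is known only in special cases, and propose a different objective.

It is known that information and accuracy can prefer different classifiers. Hu (2011) compares them for two classes. Nguyen et al. (2009) and Duchi et al. (2018) characterize when two losses rank quantizers identically.

Quantitative comparisons usually pass through inequalities between entropy and error (Feder & Merhav, 1994; Sason & Verdú, 2018; Hledík et al., 2018). These are sharp for a single joint distribution. For the KL maximizer they give bounds such as (3) below, which deteriorate with $K$ for every $a<1$. We are not aware of an earlier guarantee without this deterioration. We avoid it by comparing the maximizer with a classifier built from both the Bayes classifier and the maximizer itself.

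For KL, problem (1) is also studied as channel quantization (Kurkoski & Yagi, 2014; Bhatt et al., 2018) and as clustering with minimum entropy impurity. Cicalese & Laber (2018) ask the reverse of our question: how well does the Bayes partition approximate the optimal impurity? They obtain a constant factor for the Gini impurity and a logarithmic factor for entropy.

Our examples use sets with few repeated differences, built from parabolas as in Erdős & Turán (1941) and Cilleruelo et al. (2010).

## 2 Measuring the accuracy of $h_f^*$

A *problem* is a law of $(X,Y)$ with $Y\in[K]=\{1,\dots,K\}$ and $K\ge2$. It is *balanced* if $Y$ is uniform. Classifiers are measurable maps into $[K]$, and (1) ranges over all of them. We write $h$ for $h(X)$ and $h^*$ for a Bayes classifier. Logarithms are natural, and $I=M_{\rm KL}$ is Shannon's mutual information. Unless stated otherwise, $f:[0,\infty)\to\mathbb R$ is continuous, convex and not affine, with $f(1)=0$.

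### 2.1 Worst-case and critical accuracy

The objective ignores the names of the outputs, so we decode them optimally:
$$\mathsf{Acc}(h):=\max_{\sigma:[K]\to[K]}\mathbb P(\sigma(h)=Y).$$

**Definition 1.** The *worst-case accuracy* $\Phi_f(K,a)$ is the infimum of $\mathsf{Acc}(h_f^*)$ over balanced $K$-class problems with Bayes accuracy at least $a$, and over their maximizers $h_f^*$. The *critical accuracy* is
$$a_c(f):=\inf\{a\in(0,1):\ \inf_K\Phi_f(K,a)>0\},\qquad \inf\emptyset:=1.$$

For $a\ge1/K$ we have $\Phi_f(K,a)\le a$, because some finite balanced problem has Bayes accuracy exactly $a$. The next lemma shows that $a_c(f)$ is unchanged if $\sigma$ must be a permutation.

**Lemma 1.** *In a balanced problem, every $h$ admits a permutation $\sigma$ with $\mathbb P(\sigma(h)=Y)\ge\mathsf{Acc}(h)^4$.*

### 2.2 Noisy labels

Under *uniform off-diagonal noise*, the observed label $\tilde Y$ is a copy of $Y$ with probability $\lambda\in(0,1]$. Otherwise it is drawn from a fixed distribution. Both the choice and the draw are independent of $(X,Y)$. In the notation of Wei & Liu, $\lambda=1-\sum_je_j$.

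The noise is *symmetric* if the fixed distribution is uniform. In a balanced problem, symmetric noise amounts to a change of divergence:
$$M_f(h;\tilde Y)=M_{f_\lambda}(h;Y),\qquad f_\lambda(v):=f(\lambda v+1-\lambda).\tag{2}$$
Accuracy is always measured against the clean label.

### 2.3 What do the classical inequalities give?

For KL we have $H(Y|h_f^*)\le H(Y|h^*)$. Jensen's inequality gives $\mathsf{Acc}(h)\ge e^{-H(Y|h)}$, and Fano's inequality bounds $H(Y|h^*)$. Hence
$$\Phi_{\rm KL}(K,a)\ge\tfrac12K^{-(1-a)}.\tag{3}$$

For Pearson $\chi^2$ and balanced classes, (1) maximizes $\mathbb E\sum_y\mathbb P(Y=y|h)^2$. This quantity lies between $\mathsf{Acc}(h)^2$ and $\mathsf{Acc}(h)$, so $\Phi_{\chi^2}(K,a)\ge a^2$. This is the familiar comparison between Gini impurity and error.

## 3 How accurate is Total Variation?

Most of our examples have the following form.

**Definition 2.** Let $S\subset\mathbb Z_K$ have $m\ge2$ elements, and let $1/m<a<1$. Call the translates $S_b=b+S$ *blocks*. In the *block problem*, $B$ is uniform on $\mathbb Z_K$, $A$ is uniform on $S_B$, and $X=(A,B)$. The label equals $A$ with probability $a$, and is otherwise uniform on $S_B\setminus\{A\}$.

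This problem is balanced. The Bayes classifier reports $A$ and has accuracy $a$. The classifier that reports $B$ also has $K$ outputs, but its accuracy is only $1/m$.

**Theorem 1.** *For $1/K<a<1$,*
$$\frac1{1+K(1-a)}\ \le\ \Phi_{\rm TV}(K,a)\ \le\ \frac1{\lfloor1+K(1-a)\rfloor}.$$
*If $K(1-a)$ is not an integer, there is a problem in which every maximizer satisfies the upper bound.*

Uniform off-diagonal noise multiplies $M_{\rm TV}$ by $\lambda$ (Wei & Liu, 2021). The same bounds therefore hold under such noise.

The reason for the failure is that TV rewards a classifier only for identifying the labels whose posterior exceeds $1/K$. A Bayes error of $1-a$ is enough to lift about $K(1-a)$ wrong labels to that level.

## 4 When KL is accurate

### 4.1 Guarantees independent of $K$

Block problems suggest where the threshold lies. Reporting $B$ leaves entropy $\log m$. Now suppose we report $A$. If $A$ is wrong, the label lies in one of the $m$ blocks through $A$, and so among at most $m^2$ labels. The remaining entropy is at most $\log2+2(1-a)\log m$. For large $m$, this is smaller than $\log m$ when $a>1/2$. The next theorem extends this comparison to all problems.

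**Theorem 2.** *Consider any problem, balanced or not, with Bayes accuracy $a>1/2$, and put $\gamma=2a-1$. If $I(h;Y)\ge\sup_{h'}I(h';Y)-\eta$, then*
$$\mathsf{Acc}(h)\ge\gamma\,(9e^\eta)^{-1/\gamma}.$$
*Under uniform off-diagonal noise, every maximizer of $I(h;\tilde Y)$ satisfies $\mathsf{Acc}(h)\ge\gamma(\lambda/25)^{1/\gamma}$.*

For balanced problems with small Bayes error, a stronger bound holds, and it does not depend on the noise level.

**Theorem 3.** *Suppose $f$ is twice continuously differentiable on $(0,\infty)$, $f''$ is positive and nonincreasing, and $vf''(v)$ is nondecreasing. Consider a balanced problem with Bayes accuracy $a$, under symmetric noise with any $\lambda\in(0,1]$. Every maximizer $h$ of $M_f(h;\tilde Y)$ satisfies*
$$1-\mathsf{Acc}(h)\le28\,(1-a).$$

The hypothesis covers KL and the power divergences of order in $(1,2]$.

### 4.2 The threshold is sharp

**Theorem 4.** *(I) For $1/K\le a\le1/2$,*
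$$\tfrac12K^{-(1-a)}\le\Phi_{\rm KL}(K,a)\le108\,K^{-(1-a)}.$$
*(II) For $a>1/2$ and $\gamma=2a-1$,*
$$\Phi_{\rm KL}(K,a)\le48\max\{e^{-1/(40\gamma)},K^{-1/2}\}.$$

Thus Fano's bound (3) has the right order up to and including $a=1/2$. At that point the exponent of $K$ jumps from $-1/2$ to $0$. The main work in the proof is to show that, for suitable blocks, every maximizer over all classifiers has accuracy at most $1/m$.

Theorems 2–4 combine into one estimate for all parameters.

**Corollary 1.** *For all $K\ge2$ and $1/K\le a<1$, up to universal constant factors and with $1/0=\infty$,*
$$\log\frac1{\Phi_{\rm KL}(K,a)}\ \asymp\ (1-a)\,\min\Big\{\log K,\ \frac1{(2a-1)_+}\Big\}.$$

## 5 Which other divergences are accurate?

Put $F(v)=f(v)+f(0)(v-1)$, which defines the same divergence as $f$, and let $L(v)=F(v)/v$. Since $F$ is convex with $F(0)=F(1)=0$, the function $L$ is nondecreasing and $L(1)=0$. Since $f$ is not affine, $L$ is eventually positive.

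We use two standard growth conditions on $F$ (Krasnosel'skii & Rutickii, 1961), written in terms of $L$:

- $(\Delta_2)$: for some $C$, we have $L(2v)\le CL(v)$ for all large $v$.
- $(\nabla_2)$: for some $C>1$, we have $L(Cv)\ge2L(v)$ for all large $v$.

**Theorem 5.**

*(I) If $(\Delta_2)$ and $(\nabla_2)$ both hold, then $a_c(f)=0$.*

*(II) If $(\Delta_2)$ fails, or if $\liminf_{v\to\infty}f(v)/(v\log v)=0$, then $a_c(f)=1$.*

*(III) If $(\nabla_2)$ fails, then $\inf_K\Phi_f(K,1/2)=0$, so $a_c(f)\ge1/2$.*

*(IV) If $f(v)=cv\log v+O(v)$ as $v\to\infty$, with $c>0$, then $a_c(f)=1/2$.*

*In particular, $a_c(f)=0$ if and only if both growth conditions hold, and $a_c(f)$ never lies in $(0,1/2)$.*

By (2), the theorem also applies to learning under symmetric noise. Table 1 gives the result.

| Divergence | $f_\lambda(v)$ as $v\to\infty$ | Critical accuracy |
|---|---|---|
| TV, Jensen–Shannon, Squared Hellinger, Neyman $\chi^2$, Reverse KL | $O(v)$ | $1$ |
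| KL, Jeffreys | $\lambda v\log v+O(v)$ | $1/2$ |
| Pearson $\chi^2$ | $\lambda^2(v-1)^2$ | $0$ |

*Table 1: Critical accuracy under symmetric noise with any fixed $\lambda\in(0,1)$. In this range $f_\lambda(0)$ is finite for all eight divergences. The entries also hold for clean labels when $f(0)<\infty$.*

## 6 Conclusion

With many classes, exact robustness and accuracy favor different divergences. The TV maximizer is unaffected by uniform off-diagonal noise, but it can be inaccurate when the Bayes error is small. On balanced problems, the KL maximizer stays within a constant factor of the Bayes error at every level of symmetric noise.

These are worst-case statements about population maximizers over all classifiers. They do not describe a particular network or training algorithm. We have not optimized the constants. For $f$ outside cases (I), (II) and (IV) of Theorem 5, we have only located $a_c(f)$ in $[1/2,1]$.

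## Appendix A: Proofs and additional lemmas

### A.1 Notation

The *cells* of a classifier $h$ are its level sets. Write $w_b=\mathbb P(h=b)$ and $q_b(y)=\mathbb P(Y=y|h=b)$, with $q_b=0$ if $w_b=0$. Put
$$A=h^*(X),\quad a(X)=\mathbb P(Y=A|X),\quad U=q_h(Y),\quad V=q_h(A),\quad W=Kw_h.$$
Since $\mathsf{Acc}(h)=\mathbb E\max_yq_h(y)$ and there are at most $K$ cells,
$$\mathsf{Acc}(h)^2\le\mathbb EU\le\mathsf{Acc}(h),\qquad \mathbb EV\le\mathsf{Acc}(h),\qquad \mathbb E[1/W]\le1.\tag{4}$$

Partition the probability space into
$$E_0=\{a(X)>\tfrac12,\ Y=A\},\quad E_1=\{a(X)>\tfrac12,\ Y\ne A\},\quad E_2=\{a(X)\le\tfrac12\}.$$
On $E_0$ we have $U=V$, and $V$ is a function of $X$. So whenever $0\le\varphi(t)\le\log(1/t)$,
$$\mathbb E[\varphi(U);E_0]-\mathbb E[\varphi(V);E_1]=\mathbb E[(2a(X)-1)_+\,\varphi(V)].\tag{5}$$
All terms are finite: the first is at most $H(Y|h)$, and the second is at most the first.

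### A.2 Proof of Lemma 1

Let $u_{by}=q_b(y)$ and $v_{by}=\mathbb P(h=b|Y=y)$. Summing over all $(b,y)$, we have $\sum u\le K$, $\sum v=K$ and $\sum uv=K\,\mathbb EU$.

The matrix $(u_{by}v_{by})$ has row and column sums at most $1$. It is therefore dominated entrywise by a doubly stochastic matrix, which by Birkhoff's theorem is an average of permutation matrices. By Cauchy–Schwarz, both $\sum u^2v$ and $\sum uv^2$ are at least $K(\mathbb EU)^2$. Hence there are permutations $\pi$ and $\sigma$ with
$$\frac1K\sum_bq_b(\pi(b))\ge(\mathbb EU)^2,\qquad \mathbb P(\sigma(h)=Y)=\frac1K\sum_bv_{b\sigma(b)}\ge(\mathbb EU)^2.\tag{6}$$
Now apply (4). ∎

### A.3 Proof of Theorem 2: accuracy above one half

We construct a competitor to $h$. For each label $y$, give cell $b$ the weight $q_b(y)\le1$. Go through the cells in order and collect them into bins, closing a bin once its weight reaches $1$. Each bin has weight at most $2$, and there are at most $1+\sum_bq_b(y)$ bins. Over all labels there are at most $2K$ bins.

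Define a function $Z$ of $X$ as follows. If $a(X)>1/2$, let $Z=(A,J)$, where $J$ is the bin for label $A$ that contains $h(X)$. Otherwise let $Z=h(X)$. Then $Z$ takes at most $3K$ values. Merging them in groups of at most three gives a classifier $h'$ with $H(Y|h')\le H(Y|Z)+\log3$. Therefore
$$\mathbb E\log(1/U)=H(Y|h)\le H(Y|Z)+\log3+\eta.\tag{7}$$

Conditional entropy is at most the expected log loss of any sub-probability prediction. When $Z=b$, predict $q_b$. When $Z=(y,J)$, predict
$$\tfrac12\delta_y+\tfrac14\sum_{b\in J}q_b(y)\,q_b,$$
which has mass at most $1$. The mass assigned to the true label is at least $1/2$ on $E_0$, at least $UV/4$ on $E_1$, and $U$ on $E_2$.

Insert these bounds in (7). The terms $\log(1/U)$ on $E_1\cup E_2$ cancel, and (5) gives
$$\mathbb E[(2a(X)-1)_+\log(1/V)]\le\eta+\log3+(1+\mathbb P(E_1))\log2\le\eta+\log9,$$
because $\mathbb P(E_1)\le1/2$. Let $\Gamma=\mathbb E(2a(X)-1)_+\ge\gamma$. Jensen's inequality with weights $(2a(X)-1)_+/\Gamma$ yields
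$$\mathsf{Acc}(h)\ge\mathbb E[(2a(X)-1)_+V]\ge\Gamma(9e^\eta)^{-1/\Gamma}\ge\gamma(9e^\eta)^{-1/\gamma}.$$

For noisy labels, let $\zeta$ indicate that the label was copied. Every classifier satisfies $I(h;\tilde Y,\zeta)=\lambda I(h;Y)$, so
$$\lambda I(h;Y)-H(\zeta)\le I(h;\tilde Y)\le\lambda I(h;Y).$$
A noisy maximizer thus meets the hypothesis with $\eta=H(\zeta)/\lambda\le\log(e/\lambda)$. Finally, $9e<25$. ∎

### A.4 Proof of Theorem 3: a constant multiple of the Bayes error

The hypothesis passes from $f$ to $f_\lambda$. Indeed, with $w=\lambda v+1-\lambda$, we have $f_\lambda''(v)=\lambda^2f''(w)$ and $vf_\lambda''(v)=\lambda^2(v/w)\,wf''(w)$, and $v/w$ is nondecreasing. By (2), we may assume that the labels are clean.

Put $\varepsilon=1-a$ and $G=1-\mathbb EU$. By (4), it suffices to prove $G\le28\varepsilon$.

**A scoring rule.** For $s\in(0,1]$ let $\omega(s)=f''(Ks)/f''(K)$. Then $1\le\omega(s)\le1/s$, and $s\omega(s)$ is nondecreasing. Define
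$$\ell(t)=\int_t^1\omega(s)\,ds,\qquad\psi(t)=\int_0^ts\omega(s)\,ds,\qquad\bar\ell(t)=\ell(t)+\frac{\psi(t)}t-\psi(1).$$
We have $t^2/2\le\psi(t)\le t$, $\bar\ell(1)=0$ and $\bar\ell'(t)=-\psi(t)/t^2$. For $s,t\in(0,1]$ it follows that
$$\frac{1-t}2\le\bar\ell(t)\le\log\frac1t,\qquad \ell(t)\le\min\Big\{\log\frac1t,\ \bar\ell(t)+1\Big\},\qquad\ell(st)\le\ell(s)+\ell(t).\tag{8}$$
The last inequality holds because $\ell(st)-\ell(t)=\int_s^1t\omega(tx)\,dx$ and $t\omega(tx)\le\omega(x)$.

For $d\in[0,1]^K$, consider the scoring rule (cf. Savage, 1971)
$$\mathsf{Loss}(d,y)=\ell(d(y))+\sum_z\psi(d(z))-\psi(1).$$
If $Y\sim q$, its expectation has derivative $(d(z)-q(z))\,\omega(d(z))$ in $d(z)$, so it is minimized at $d=q$. Given $h$, the minimal expected loss is
$$\mathbb E\,\mathsf{Loss}(q_h,Y)=\mathbb E\,\bar\ell(U)=\mathbb E\sum_zq_h(z)\,\bar\ell(q_h(z)).$$
Since $(t\bar\ell(t))''=-\omega(t)$, this equals a constant minus a positive multiple of $M_f(h;Y)=K^{-1}\mathbb E\sum_zf(Kq_h(z))$. As $h$ is a maximizer,
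$$\mathbb E\,\bar\ell(U)\le\mathbb E\,\mathsf{Loss}(d_{h'},Y)\tag{9}$$
for every classifier $h'$ and all $d_1,\dots,d_K\in[0,1]^K$.

**The competitor.** By (6), we may rename the outputs of $h$ so that $K^{-1}\sum_y(1-q_y(y))\le2G$. The second part of (6) bounds the total variation distance from the law of $h$ to the uniform law:
$$\mathbb E(1/W-1)_+\le\sum_b(1/K-w_b)_+\le2G.\tag{10}$$

Let $h'=A$ when $a(X)>1/2$, and $h'=h$ otherwise. Since $\varepsilon\ge\mathbb P(E_1)+\mathbb P(E_2)/2$,
$$\mathbb P(h'\ne Y)\le2\mathbb P(E_1)+\mathbb P(E_2)\le2\varepsilon.\tag{11}$$
Set $c=1/50$ and define
$$r_y=\sum_b\mathbb P(h=b|Y=y)\,q_b,\qquad d_y(y)=1,\qquad d_y(z)=c\max\{r_y(z),q_y(z)\}\quad(z\ne y).$$
With $\rho(y)=\sum_{z\ne y}(r_y(z)+q_y(z))\le2$, we have $\mathsf{Loss}(d_y,Y)\le\ell(d_y(Y))+c\rho(y)$. Also $K^{-1}\sum_yr_y(y)=\mathbb EU$, so $\mathbb E\rho(Y)\le3G$. By (11),
$$\mathbb E\rho(h')\le3G+4\varepsilon.\tag{12}$$

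**Comparing the losses.** On $E_0$ we have $\ell(d_{h'}(Y))=0$. On $E_2$ we have $d_{h'}(Y)\ge cU$, so (8) gives
$$\ell(d_{h'}(Y))\le\bar\ell(U)+1+\log(1/c).$$
On $E_1$, Bayes' rule $\mathbb P(h=b|Y=y)=Kw_bq_b(y)$ gives $d_{h'}(Y)\ge c\min\{W,1\}VU$. We use (8) and the elementary bound $(\log x)_+\le\log(1/c)+c(x-1)_+$ to get
$$\ell(d_{h'}(Y))\le\bar\ell(U)+\bar\ell(V)+2+2\log(1/c)+c(1/W-1)_+.$$

Substitute these bounds in (9) and cancel $\bar\ell(U)$ on $E_1\cup E_2$. By (5) and (10)–(12),
$$\mathbb E[(2a(X)-1)_+\bar\ell(V)]\le2\varepsilon(1+\log(1/c))+5cG+4c\varepsilon.$$
By (8), the left side is at least
$$\tfrac12\mathbb E[(2a(X)-1)(1-V)]=\tfrac12\big(\mathbb E[1-U;Y=A]-\mathbb E[1-V;Y\ne A]\big)\ge\tfrac12(G-2\varepsilon).$$
Thus $0.4\,G\le(3.08+2\log50)\,\varepsilon\le11\varepsilon$, and $G\le28\varepsilon$. ∎

### A.5 Proof of Theorem 1: Total Variation

Let $h$ be a maximizer and $\mu_b=\max_yq_b(y)$. On a cell of positive probability, $\mu_b\ge1/K$, so $\min\{q_b(y),1/K\}\ge q_b(y)/(K\mu_b)$. Hence
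$$1-M_{\rm TV}(h;Y)=\mathbb E\sum_y\min\{q_h(y),1/K\}\ge\mathbb E\frac1{K\mu_h}\ge\frac1{K\,\mathsf{Acc}(h)}.$$
The event that prediction and label agree shows $M_{\rm TV}(h;Y)\ge M_{\rm TV}(h^*;Y)\ge a-1/K$. This proves the lower bound.

For the upper bound, let $m=\lfloor1+K(1-a)\rfloor<K$. If $a\le1/m$, any finite balanced problem with Bayes accuracy $a$ suffices. Otherwise take the block problem with $S=\{0,\dots,m-1\}$, whose $K$ blocks are distinct.

Given $X$, each label in $S_B$ has probability at least $(1-a)/(m-1)\ge1/K$, and all other labels have probability $0$. So for every classifier,
$$M_{\rm TV}(h;Y)=\max_{T_1,\dots,T_K\subset\mathbb Z_K}\mathbb E\Big[\mathbb P(Y\in T_h|X)-\frac{|T_h|}K\Big]\le1-\frac mK.$$
Equality holds for $h=B$, which has accuracy $1/m$.

If $K(1-a)$ is not an integer, then $(1-a)/(m-1)>1/K$, and equality forces $T_h=S_B$. Since there are $K$ blocks and $K$ outputs, $h$ is then a renaming of $B$. ∎

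### A.6 Additional lemmas on block problems

It is convenient to generate a block problem as a mixture. Given $X$, let $Y'$ be uniform on $S_B$. Let $\xi$ be an independent Bernoulli variable with mean $\theta=(am-1)/(m-1)$. Set $Y=A$ if $\xi=1$, and $Y=Y'$ otherwise. Then
$$0<\theta<a,\qquad(1-\theta)(1-1/m)=1-a.$$

We say that $S$ has *overlap at most $k$* if $|S_b\cap S_{b'}|\le k$ for all $b\ne b'$.

For a classifier $h$, let $N\in[m]$ be the number of inputs that share both their first coordinate and their cell with $X$. Given $(h,A)$, the index $B$ is uniform on $N$ values. The cell of $X$ contains $mW$ inputs.

For any decoder $\sigma$, we have $\mathbb P(\sigma(h)=Y')\le1/m$. Moreover, each cell contains at most one input with $A=\sigma(h)$ and $N=1$, and there are $Km$ equally likely inputs. Therefore
$$\mathsf{Acc}(h)\le1/m+\mathbb P(N\ge2).\tag{13}$$

**Lemma 2.** *For $K\ge36$ there is an integer $n>\sqrt K/6$ with the following property. For every integer $g$ with $1\le2g-1\le n$, some $S\subset\mathbb Z_K$ has size $gn$ and overlap at most $g(2g-1)$. In particular, overlap at most $1$ is possible for every size $m\le\sqrt K/6$.*

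*Proof.* By Bertrand's postulate there is an odd prime $p\in(\sqrt K/4,\sqrt K/2]$. Put $n=p-1\ge2p/3$ and
$$S=\{x+2p\,(ux^2\bmod p):\ 1\le x\le p-1,\ 1\le u\le g\}.$$
These are $gn$ distinct integers in $[0,2p^2)$. Since $K\ge4p^2$, the difference of two of them modulo $K$ determines their integer difference. That in turn determines $s=x-x'$ and $t=ux^2-u'x'^2$ in $\mathbb F_p$, and $(s,t)\ne(0,0)$ for a nonzero difference.

For fixed $u,u'$, the equation $(u-u')x'^2+2usx'+us^2=t$ has at most two solutions $x'$, and at most one if $u=u'$. So a nonzero difference has at most $2g(g-1)+g$ representations. For the last claim, take a subset of the set with $g=1$. ∎

**Lemma 3.** *If the overlap is at most $k$, where $1\le k\le m$, then every classifier satisfies*
$$H(Y|h)-\log m\ \ge\ \theta\,(\log K-H(h))+I(Y;\xi|h)+\Big[(1-a)\frac{\log(m/k)}{\log m}-\theta\Big]\mathbb E\log N.$$

*Proof.* We have
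$$H(Y|h)=\theta H(A|h)+(1-\theta)H(Y'|h)+I(Y;\xi|h),$$
$$H(A|h)=\log(Km)-H(h)-\mathbb E\log N,$$
$$H(Y'|h)\ge H(Y'|h,A)=\log m+I(B;Y'|h,A).$$

Condition on $(h,A)$, and let $N(y)$ count the possible values of $B$ with $y\in S_B$. The conditional information between $B$ and $Y'$ equals $\mathbb E\log(N/N(Y'))$. The logarithm vanishes when $Y'=A$. Given $Y'\ne A$, the mean of $N(Y')$ is at most $1+(N-1)\beta$, where $\beta=(k-1)/(m-1)$. By Jensen's inequality, the information is at least
$$(1-1/m)\,\kappa(\log N),\qquad\kappa(t):=-\log\big(\beta+(1-\beta)e^{-t}\big).$$
The function $\kappa$ is concave, with $\kappa(0)=0$ and $\kappa(\log m)=\log(m/k)$. Hence $\kappa(\log N)\ge\frac{\log(m/k)}{\log m}\log N$. Average over $(h,A)$ and combine the displays. ∎

**Lemma 4.** *For every $m\ge3$ there are $\alpha\in(0,1)$ and $c_m>0$, depending only on $m$, with the following property. In every block problem with block size $m$, overlap at most $1$ and $a=1/2$, every classifier satisfies*
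$$\mathbb E(mU)^\alpha\le1-c_m\,\mathbb P(N\ge2).$$

*Proof.* Since $\theta<1/2$, we can choose $\alpha\in(0,1)$ with $\theta m^\alpha<1/2$.

We have $\mathbb EU^\alpha=\mathbb E\sum_yq_h(y)^{1+\alpha}$, and the sum is convex in $q_h$. Decompose $q_h$ as a mixture of the law of $A$ given $h$ and the laws of $Y'$ given $(h,A)$. The realized $A$ has conditional probability $N/(mW)$. The realized $Y'$ has conditional probability $1/m$ if $Y'=A$, and $1/(mN)$ otherwise. Convexity gives
$$\mathbb E(mU)^\alpha\le\theta\,\mathbb E(N/W)^\alpha+\frac{1-\theta}m+\frac12\mathbb EN^{-\alpha}.$$

Because $N/W\le m$, we have $(N/W)^\alpha\le W^{-\alpha}+m^\alpha(1-N^{-\alpha})$. Also $\mathbb EW^{-\alpha}\le1$ by (4), and $\theta+(1-\theta)/m=1/2$. Thus
$$\mathbb E(mU)^\alpha\le1-(\tfrac12-\theta m^\alpha)\,\mathbb E(1-N^{-\alpha}).$$
Take $c_m=(\frac12-\theta m^\alpha)(1-2^{-\alpha})$. ∎

### A.7 Proof of Theorem 4: sharpness of the threshold

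In a block problem, a KL maximizer $h$ has $H(Y|h)\le H(Y|B)=\log m$. In both parts we deduce that $N\equiv1$. Then (13) gives $\mathsf{Acc}(h)\le1/m$.

**Part (I).** The lower bound is (3). The upper bound is trivial for $K<36$.

For $K\ge36$, apply Lemma 2 with the largest $g$ such that $2g-1\le n^{1-2a}$. Then $g\ge n^{1-2a}/3$, so $m=gn\ge K^{1-a}/108$. If $a\le1/m$, we are done because $\Phi_{\rm KL}\le a$.

Otherwise use the block problem, with $k=g(2g-1)$. Since $g\le2g-1$,
$$\frac{(m/k)^{1-a}}{m^a}=\frac{n^{1-2a}}{g^a(2g-1)^{1-a}}\ge1.$$
The bracket in Lemma 3 is therefore at least $a-\theta>0$. The other two terms are nonnegative, so $N\equiv1$.

**Part (II).** Let $x=\min\{e^{1/(40\gamma)},\sqrt K/6\}$. It suffices to show $\Phi_{\rm KL}\le8/x$, which is trivial if $x<8$.

Otherwise take $m=\lfloor x\rfloor\ge8$ and overlap at most $1$. Then $\gamma\log m\le1/40$, and so $3/7\le\theta\le0.51$. The bracket in Lemma 3 is at least $-\gamma$, so the last term there is at least $-0.025\,\mathbb P(N\ge2)$.

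By (4), $\log K-H(h)=\mathbb E\log W\ge\mathbb E[\log W+1/W-1]$. It is therefore enough to show that each nonempty cell $b$, with $W_b=Kw_b$, satisfies
$$\theta(\log W_b+1/W_b-1)+I(Y;\xi|h=b)\ge0.029\,\mathbb P(N\ge2|h=b).\tag{14}$$
Both terms on the left are nonnegative. If $W_b\ge3/2$, the first is at least $\frac37(\log\frac32-\frac13)>0.03$.

Suppose $W_b<3/2$. Let $D$ be the set of first coordinates of inputs in the cell, so $|D|<3m/2$. At most one block has more than $13m/16$ points in $D$, since two such blocks would give $|D|>13m/8-1\ge3m/2$. Among the inputs in the cell with $N\ge2$, at least half lie on other blocks. Therefore
$$\mathbb P(Y'\notin D|h=b)\ge\tfrac3{32}\,\mathbb P(N\ge2|h=b).$$

Observing $Y\notin D$ reveals that $\xi=0$. Writing mutual information as the mean divergence of the posterior of $\xi$ from its prior, we get
$$I(Y;\xi|h=b)\ge(1-\theta)\log\frac1{1-\theta}\cdot\mathbb P(Y'\notin D|h=b)\ge0.31\,\mathbb P(Y'\notin D|h=b).$$
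Since $0.31\cdot3/32>0.029$, this proves (14). ∎

### A.8 Proof of Corollary 1

Write $\Lambda=\log(1/\Phi_{\rm KL}(K,a))$, and let $R\ge\log2$ be the minimum in the statement.

For $a\le0.99$, inequality (3) and Theorem 2 give $\Lambda=O(R)$, which is $O((1-a)R)$ in this range. For $a>0.99$, Theorem 3 gives $\Lambda=O(1-a)$.

Conversely, Theorem 4 gives $\Lambda\ge R/40-\log108$. This suffices when $R\ge80\log108$. For smaller $R$, use $\Lambda\ge\log(1/a)\ge1-a$. ∎

### A.9 Proof of Theorem 5: general divergences

In a balanced problem,
$$M_f(h;Y)=\frac1K\,\mathbb E\sum_yF(Kq_h(y))=\mathbb E\,L(KU).\tag{15}$$

**Part (I).** Fix $a>0$ and let $h$ be a maximizer. Apply the data processing inequality to the event $\{h^*=Y\}$, which has probability $1/K$ under the product law. For $K\ge1/a$ this gives
$$M_f(h;Y)\ge M_f(h^*;Y)\ge aL(aK)+\min F.$$
By $(\nabla_2)$, $L$ is unbounded, and there is $t>0$ with $0\le L(tK)\le\frac a4L(aK)$ for all large $K$. By (15), $M_f(h;Y)\le L(tK)+L(K)\,\mathbb P(U>t)$. So for all large $K$,
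$$\mathsf{Acc}(h)\ge t\,\mathbb P(U>t)\ge\frac{at}2\cdot\frac{L(aK)}{L(K)}.$$
By $(\Delta_2)$, the right side is bounded away from $0$. For the finitely many remaining $K$, use $\mathsf{Acc}(h)\ge1/K$.

**Part (II), when $(\Delta_2)$ fails.** Fix $a\in[1/2,1)$ and $\delta\in(0,1)$, and put $\beta=\delta+(1-\delta)a<1$. The ratio $L(K)/L(\beta K)$ is unbounded over large integers $K$. Otherwise monotonicity would give $L(v)\le CL(\sqrt\beta\,v)$ for all large real $v$, and iterating would give $(\Delta_2)$.

Let $A$ be uniform. With probability $\delta$, set $X=(A,0)$ and $Y=A$. Otherwise set $X=(A,1)$, and let $Y$ equal $A$ with probability $a$ and be uniform on the other labels with probability $1-a$. This problem is balanced, with Bayes accuracy $\beta\ge a$.

Call a cell *pure* if it is a singleton $\{(y,0)\}$. In any other cell, every label $y$ has posterior at most $\beta$. Indeed, the posterior is at most $a$ if $(y,0)$ is absent. If $(y,0)$ is present, it is at most $\beta$ when the cell contains an input of the second type, and at most $1/2$ when it does not.

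A classifier with $n$ pure cells therefore has
$$M_f\le\delta(n/K)L(K)+L(\beta K),\qquad\mathsf{Acc}\le\delta+1-n/K.$$
The second bound holds because each remaining cell contributes at most $1/K$ to the accuracy.

A classifier with $K-1$ pure cells has $M_f\ge\delta(1-1/K)L(K)$, since every cell contributes a nonnegative amount. Hence every maximizer has
$$\mathsf{Acc}\le\delta+\frac1K+\frac{L(\beta K)}{\delta L(K)}.$$
Let $K\to\infty$ along a suitable sequence, and then let $\delta\to0$.

**Part (II), slow growth.** Here $\liminf_{v\to\infty}L(v)/\log v=0$. Consequently, for all integers $n\ge1$ and $C\ge2$,
$$\liminf_{i\to\infty}\,[L(nC^i)-L(nC^{i-1})]=0.\tag{16}$$
Fix $a\in(0,1)$ and a large $t$ with $L(t)>0$. Then $L(2t)>L(t)$. Otherwise $F$ would be linear on $[0,2t]$, and hence zero there.

Let $m\ge2t$ be an integer, let $K$ be a multiple of $m$, and split the labels into $m$ equal parts. Let $X=(A,J)$ be uniform on $[K]\times[m]$. Given $X$, let $Y'$ be uniform on part $J$. Set $Y=A$ with probability $a$, and $Y=Y'$ otherwise. This problem is balanced, with Bayes accuracy at least $a$.

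Divide the labels also into $K/m$ groups of size $m$. The classifier that reports $J$ and the group of $A$ has $K$ outputs. By (15) and monotonicity of $L$, its objective is at least $aL(aK/m)+(1-a)L((1-a)m)$.

For any $h$, let $Z\le m$ be $m$ times the conditional probability of the realized $J$ given $h$. Convexity gives
$$M_f(h;Y)\le aM_f(h;A)+(1-a)M_f(h;Y')\le aL(K)+(1-a)\,\mathbb EL(Z).$$
A maximizer therefore satisfies
$$[L(2t)-L(t)]\,\mathbb P(Z\le t)\le[L(m)-L((1-a)m)]+\frac a{1-a}\,[L(K)-L(aK/m)].$$
By (16) and monotonicity, choosing first $m$ and then $K$ makes both the right side and $m/K$ arbitrarily small.

In each cell, at most $m/t$ values of $J$ have $Z>t$. So every decoder satisfies $\mathbb P(\sigma(h)=A,\ Z>t)\le1/t$. Also $\mathbb P(\sigma(h)=Y')\le m/K$. Thus
$$\mathsf{Acc}(h)\le\mathbb P(Z\le t)+1/t+m/K.$$
Since $t$ can be arbitrarily large, $\inf_K\Phi_f(K,a)=0$.

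**Part (III).** By Part (II), we may assume that $L$ is unbounded. Fix $m\ge3$ and take $\alpha,c_m$ from Lemma 4. We look for a scale at which a multiple of $t^\alpha$, plus a constant, touches $L$ from above.

Let $R\ge36m$ satisfy $L(R)>0$. Put $L_R=L-L(R)$ and $C=2m\,3^{1/\alpha}$. Since $(\nabla_2)$ fails, there is $v$ with $L(v)\ge2L(R)$ and $L(Cv)<2L(v)$. Then $v>R$ and $L_R(Cv)<3L_R(v)$.

Let $r$ maximize $L_R(t)/t^\alpha$ over $[R,Cv]$. Then $L_R(r)>0$ and $(r/v)^\alpha\le L_R(r)/L_R(v)<3$. So $K:=\lceil mr\rceil\le Cv$. Since $L_R\le0$ on $(0,R]$, we obtain
$$L_R(t)\le L_R(r)\,(t/r)^\alpha\qquad(0<t\le K).$$

As $K\ge36m^2$, Lemma 2 provides a block problem with block size $m$, overlap at most $1$ and $a=1/2$. Reporting $B$ achieves the value $L(K/m)\ge L(r)$. For a maximizer, (15) and Lemma 4 therefore give
$$L_R(r)\le\mathbb EL_R(KU)\le L_R(r)\Big(\frac K{mr}\Big)^\alpha\big(1-c_m\mathbb P(N\ge2)\big).$$
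Hence $c_m\mathbb P(N\ge2)\le1-(mr/K)^\alpha\le1/K$. By (13), $\mathsf{Acc}(h)\le1/m+1/(c_mK)$. Let $R\to\infty$, and then let $m\to\infty$.

**Part (IV).** Here $L(v)\sim c\log v$, so $(\nabla_2)$ fails, and Part (III) gives $a_c(f)\ge1/2$.

Conversely, $|f(v)-cv\log v|\le C(1+v)$ on $[0,\infty)$ for some $C$. Hence $|M_f(h;Y)-cI(h;Y)|\le2C$ for every problem and every classifier. A maximizer of $M_f$ thus satisfies the hypothesis of Theorem 2 with $\eta=4C/c$, which gives $a_c(f)\le1/2$. ∎
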